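# On Sparsity-Constrained Controllability/Stabilizability/Stability Radii: Complexity Dichotomies and Unified Global Methods for Bounded Triangle Number

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the distances of a linear system to uncontrollability, unstabilizability and instability under perturbations $E\Delta H$, where $\Delta$ has a prescribed zero pattern. For classes of patterns closed under taking submatrices, we obtain dichotomies governed by the *triangle number* $t$, the largest order of a triangular submatrix with nonzero diagonal.

If $t$ is bounded, the three real radii admit deterministic polynomial-time approximation schemes in both the Frobenius norm and the 2-norm. The three complex 2-norm radii can then be compared exactly with any rational number in polynomial time. If $t$ is unbounded, this comparison is NP-hard, and the real radii are NP-hard to approximate within $2^{n^c}$ for every fixed $c$, where $n$ is the state dimension. Bounded $t$ also characterizes the classes on which the two norms give radii within a constant factor of each other. For complex perturbations the worst ratio is exactly $\sqrt t$.

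## 1. Introduction

A controllable or stable model may lose that property after a small change of its coefficients. The controllability and stability radii [2, 3] measure how large the change must be. For a system with state matrix $A\in\mathbb R^{n\times n}$ and input matrix $B\in\mathbb R^{n\times m}$, we consider perturbations

$$[A(\Delta),B(\Delta)]=[A,B]+E\Delta H. \tag{1}$$

Here $E,H$ are given, and some prescribed entries of $\Delta$ must be zero.

When $\Delta$ is full, the 2-norm radii have classical formulas, both over the complex field [3, 4] and over the real field [5, 6]. For the real Frobenius norm (F-norm) problem and for zero patterns, the methods of [7, 8, 9, 10] seek local optima. They give upper bounds without an approximation guarantee. See [11] for a recent survey.

On the negative side, robust stability of interval matrices is NP-hard [12], as is the complex structured singular value [13]. The real structured singular value at a fixed frequency is hard even to approximate [14, 15]. Zhang, Xia and Zhan [1] considered the real structured controllability, stabilizability and stability radii (RSCR, RSSZR and RSSR) together. They proved that the first two are NP-hard for general affine structures, and gave one local method for all three radii and both norms. They left the complexity of the F-norm RSSR open.

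These hardness results concern specially chosen structures. They do not say *for which structures a unified method with a global guarantee exists*. We answer this question for zero patterns. For any class of patterns closed under taking submatrices, and any of the three radii, we prove the following.

| | bounded triangle number $t$ | unbounded triangle number |
|---|---|---|
| real $\Delta$, F-norm or 2-norm | factor $1+\varepsilon$ in polynomial time, for each fixed $\varepsilon>0$ | factor $2^{n^c}$ is NP-hard |
| complex $\Delta$, 2-norm | exact decision in polynomial time | exact decision is NP-hard |
| ratio of the F-norm and 2-norm radii | bounded | unbounded |

The tractable side is much larger than the structures with few parameters or few full blocks. It includes networks in which every coupling is uncertain, except for the self-loops and a protected subnetwork of bounded degree. The hard side includes the F-norm RSSR with diagonal $\Delta$, which answers the question left in [1]. We also show that the two norms can differ in complexity: for complex perturbations with zero diagonal, the 2-norm radii are polynomial-time computable, while the F-norm radii are NP-hard.

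Both algorithms replace the radius problem by a system with polynomially many quadratic inequalities. We show that only a bounded number of these need to be imposed as equations at a time. The algorithm of Grigoriev and Pasechnik for few quadratic forms [17] then applies.

Section 2 formulates the problems, and Section 3 proves the hardness results. Section 4 gives the algorithms and the dichotomy theorem. Section 5 works out an example, and Section 6 concludes.

## 2. Problem formulations

### 2.1. Notations

We write $[k]=\{1,\dots,k\}$, and $\mathbf j$ for the imaginary unit. The symbols $M^\intercal$ and $M^*$ denote the transpose and the conjugate transpose. The submatrix of $M$ with rows $C$ is $M_C$, and the one with rows $C$ and columns $R$ is $M_{CR}$. Vector norms are Euclidean. An unsubscripted matrix norm is either $\|\cdot\|_F$ or $\|\cdot\|_2$, with the same choice throughout a statement. All input data are rational, and $L$ is their bit length.

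### 2.2. Problem formulations

A *pattern* is a nonzero matrix $P\in\{0,1\}^{k\times l}$. In (1), $\Delta$ ranges over the real or complex $k\times l$ matrices with $\Delta_{ij}=0$ whenever $P_{ij}=0$. Over the reals, this is the affine model of [1] with one parameter for each free entry.

Fix one of the three properties, and assume that the nominal system has it. Stability means that all eigenvalues have negative real part. Call $\Delta$ *destructive* if it respects the pattern and the perturbed system lacks the property.

By the PBH test, a matrix $\Delta$ respecting the pattern is destructive exactly when there are $z\in\mathbb C$, $w\in\mathbb C^n$ and $x\in\mathbb C^l$ with

$$z\in\Omega,\qquad \|w\|=1,\qquad [A-zI,\ B]^\intercal w+H^\intercal x=0, \tag{2}$$

and

$$x=\Delta^\intercal y,\qquad\text{where } y:=E^\intercal w. \tag{3}$$

Here $\Omega=\mathbb C$ for controllability, and $\Omega=\{\operatorname{Re}z\ge0\}$ otherwise. For stability, $B$ and the last $m$ columns of $H$ are omitted.

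The *radius* $r$ is the least norm of a destructive $\Delta$, or $\infty$ if there is none. The destructive set is closed, so a finite radius is attained and positive. We write $r^F$ or $r^S$ to specify the F-norm or the 2-norm. Approximating $r$ within a factor $\gamma$ means computing a number in $[r,\gamma r]$.

**Definition 1.** The *triangle number* of $P$ is the largest $t$ such that some $t\times t$ submatrix of $P$, after permuting its rows and columns, is lower triangular with unit diagonal. A class of patterns is *hereditary* if it is closed under permuting rows and columns and under passing to nonzero submatrices.

The triangle number comes from the minimum rank literature [21]. It is essentially the semi-ladder index [22] of the complementary bipartite graph.

**Example 1.** A block diagonal pattern with $b$ full blocks has $t=b$. If every row has at most $d$ zeros, then $t\le d+1$. In particular, the *zero-diagonal* pattern, in which all off-diagonal entries are free, has $t\le2$. If $P$ has no $s\times s$ zero submatrix, then $t\le 2s-1$. Thus $t\le5$ when the protected entries form a planar bipartite graph.

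## 3. Complexity analysis

Let $\mathcal P$ be a hereditary class of unbounded triangle number. In a large lower triangular member with unit diagonal, color each pair $i>j$ by $P_{ij}$. Ramsey's theorem shows that $\mathcal P$ contains either all identity patterns or all full lower triangular patterns. Our reductions for such classes work for every lower triangular pattern with unit diagonal, so they cover both cases.

**Theorem 1.** *Let $\mathcal P$ be hereditary with unbounded triangle number, and fix a positive integer $c$. On $\mathcal P$, it is NP-hard to approximate the RSCR, RSSZR or RSSR within $2^{n^c}$, in either norm. This holds even if $(A,B)$ is stable and controllable and $\Delta$ is added directly to a submatrix of $A$.*

We reduce from the following NP-complete problem.

**Definition 2** (Partition [24]). Given positive integers $a_1,\dots,a_p$, decide whether $\sum_i\sigma_ia_i=0$ for some signs $\sigma_i\in\{\pm1\}$.

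The idea is to build a mechanical system in which a small change of stiffness can create an undamped mode only if a partition exists. A diagonal scaling makes the off-diagonal entries of $\Delta$ negligible.

Put $q=4p$, and write $\xi\in\mathbb C^q$ in blocks $(\xi_{i1},\xi_{i2},\xi_{i3},\xi_{i4})$, $i\in[p]$. Let $M$ be the integer matrix such that $M\xi$ lists the forms

$$\xi_{i1}-\xi_{11},\qquad \xi_{i3}-\xi_{i1}-\xi_{i2},\qquad \xi_{i4}-\xi_{i1}+\xi_{i2}\quad(i\in[p]),\qquad \textstyle\sum_i a_i\xi_{i2}.$$

Set $\bar a=\sum_ia_i$ and $\mu=1/(2500\bar ap^2)$.

**Lemma 1.** *Suppose that a unit vector $\xi$ satisfies $\|M\xi\|\le\mu$, and that $|\operatorname{Re}\bar\xi_{i1}\xi_{i2}|\le\mu$ and $|\operatorname{Re}\bar\xi_{i3}\xi_{i4}|\le\mu$ for all $i$. Then a partition exists.*

**Proof.** After a change of phase, $\alpha=\xi_{11}\ge0$. Put $b_i=\xi_{i2}$. The entries $\xi_{i1},\xi_{i3},\xi_{i4}$ are within $\mu,2\mu,2\mu$ of $\alpha,\alpha+b_i,\alpha-b_i$, respectively. Hence

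$$|\alpha\operatorname{Re}b_i|\le2\mu,\qquad \big|\alpha^2-|b_i|^2\big|\le7\mu .$$

Every entry of $\xi$ therefore has modulus at most $2\alpha+5\sqrt\mu$. Some entry has modulus at least $1/(2\sqrt p)$, so $\alpha\ge1/(5\sqrt p)$.

Next,

$$|(b_i-\mathbf j\alpha)(b_i+\mathbf j\alpha)|=\big|\alpha^2-|b_i|^2+2b_i\operatorname{Re}b_i\big|\le11\mu/\alpha .$$

One of the two factors has modulus at least $\alpha$. Thus $|b_i-\sigma_i\mathbf j\alpha|\le11\mu/\alpha^2$ for some sign $\sigma_i$. The last row of $M$ now gives $|\sum_i\sigma_ia_i|\le12\bar a\mu/\alpha^3<1$, so this integer is zero. ∎

**Proof of Theorem 1.** Let $n=2q$, and set

$$\eta=\frac{2^{-n^c}}{2q},\qquad \beta=\|M\|_F^2+3,\qquad \varphi=\Big(\frac{\eta\mu}{35\beta}\Big)^2,\qquad \tau=\frac\varphi q .$$

Let $D=\operatorname{diag}(\tau,\dots,\tau^q)$ and $\Phi=I_{2p}\otimes\begin{bmatrix}0&1\\-1&0\end{bmatrix}$. Define

$$A(\Delta)=\begin{bmatrix}0&I\\ \Delta-I&-D^{-1}(M^\intercal M-\eta\Phi)D\end{bmatrix},\qquad B=\begin{bmatrix}0\\D^{-1}M^\intercal\end{bmatrix}.$$

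These data have polynomial bit length.

Write $(D\Delta D^{-1})^\intercal=\Theta+\Psi$, where $\Theta$ is the diagonal part of $\Delta$. Apply the similarity $\operatorname{diag}(D,D)$ and eliminate the first half of a left eigenvector. This shows that $z$ is an eigenvalue exactly when some unit vector $\xi$ satisfies

$$\big(z^2I+z(M^\intercal M+\eta\Phi)+I-\Theta\big)\xi=\Psi\xi . \tag{4}$$

The eigenvalue is uncontrollable exactly when such a $\xi$ also satisfies $M\xi=0$.

*If a partition exists,* take the blocks of $\xi$ to be $(1,\sigma_i\mathbf j,1+\sigma_i\mathbf j,1-\sigma_i\mathbf j)$, and normalize. Then $M\xi=0$. Each of the $2p$ coordinate pairs is an eigenvector of the corresponding block of $\Phi$, with eigenvalue $\pm\mathbf j$. Hence (4) holds at $z=\mathbf j$ for a diagonal $\Delta$ with entries $\pm\eta$. This mode is uncontrollable and lies on the imaginary axis. All three radii are therefore at most $\eta\sqrt q\le2^{-n^c}/2$.

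*Conversely,* let $\Delta$ be destructive for one of the properties, with $\|\Delta\|_2\le1/2$. Then (4) holds with $\operatorname{Re}z\ge0$ or $M\xi=0$. Since $\Delta$ is lower triangular, $\|\Psi\|_2\le\tau\|\Delta\|_F\le\varphi$. Multiplying (4) by $\xi^*$ gives

$$z^2+z(d+\mathbf jg)+\kappa=f,$$

where $d=\|M\xi\|^2$, $g\in[-\eta,\eta]$, $\kappa\in[\frac12,\frac32]$ and $|f|\le\varphi$.

We have $|d+\mathbf jg|\le\beta-2$ and $\frac14\le|\kappa-f|\le\frac74$. These bounds imply $1/(8\beta)\le|z|\le\beta$. Dividing by $z$ and taking real parts yields

$$\big|\operatorname{Re}z\,(1+\kappa/|z|^2)+d\big|\le8\beta|f| .$$

Either both summands are nonnegative or $d=0$. In both cases,

$$|\operatorname{Re}z|\,(1+\kappa/|z|^2)\le8\beta|f|,\qquad d\le8\beta|f| . \tag{5}$$

In particular, $\|M\xi\|\le\mu$ and $\|M^\intercal M\xi\|\le3\beta\sqrt\varphi$.

Now multiply row $s$ of (4) by $\bar\xi_s/z$ and take real parts. Since $0<1-\Theta_{ss}\le3\kappa$, inequality (5) gives

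$$\eta\,|\operatorname{Re}\bar\xi_s(\Phi\xi)_s|\le24\beta\varphi+3\beta\sqrt\varphi+8\beta\varphi\le\eta\mu .$$

By Lemma 1, a partition exists. Thus, without a partition, all the radii exceed $1/2$. A $2^{n^c}$-approximation distinguishes the two cases.

It remains to check that $\Delta=0$ is never destructive. If it were, then $f=0$, and (5) would give $M\xi=0$. By (4), $\xi$ would be an eigenvector of $\Phi$. So $\xi_{i2}=\pm\mathbf j\xi_{11}$, with the same sign for all $i$. Since the $a_i$ are positive, $M\xi=0$ would force $\xi=0$, a contradiction. ∎

The next result concerns exact computation. For diagonal patterns, part (a) is essentially due to Toker and Özbay [13].

**Theorem 2.** *For each of the three properties, the following problems are NP-hard:*

*(a) deciding $r^S\le1$ for complex perturbations, on any hereditary class of unbounded triangle number;*

*(b) deciding $r^F\le1$ for real or for complex perturbations, on the zero-diagonal patterns.*

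**Proof.** Take a list of pairs $(f,g)$ of integer linear forms in $v=(v_0,\dots,v_p)$, with no common nontrivial zero. Define matrices $U,W$ as follows: each pair contributes the entries $(f,g,g,f)$ to $Uv$, and $(g,f,f,g)$ to $Wv$. Then $G:=U^\intercal U=W^\intercal W$ is positive definite.

Put $T(\Delta)=-G+U^\intercal\Delta W$. For stability and stabilizability, use $A(\Delta)=T(\Delta)$ and $B=0$. For controllability, use $A=0$ and $B(\Delta)=T(\Delta)$.

If $\Delta Wv=Uv$ for some $v\ne0$, then $T(\Delta)$ is singular, so $\Delta$ is destructive. Conversely, a destructive $\Delta$ gives $T(\Delta)v=zv$ with $\operatorname{Re}z\ge0$ and $v^*Gv=1$. Then $Uv$ and $Wv$ are unit vectors with $\operatorname{Re}\,(Uv)^*\Delta(Wv)\ge1$. Hence $\|\Delta\|_2\le1$ forces $\Delta Wv=Uv$, and $\|\Delta\|_F\le1$ forces $\Delta=(Uv)(Wv)^*$.

(a) Use the pairs $(v_0,v_i)$ and $(v_0+v_i,v_0-v_i)$ for $i\in[p]$, together with $(\sum_ia_iv_i,0)$. Suppose a lower triangular contraction maps $Wv$ to $Uv$. Then each initial segment of $Uv$ has norm at most that of the same segment of $Wv$. Segments ending at the first and third entries of a group give $|f|=|g|$ for every pair. So $v_i=\pm\mathbf jv_0$ and $\sum_ia_iv_i=0$, which yields a partition. Conversely, a partition gives such a $v$, and a diagonal unitary $\Delta$ then works.

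(b) Use the pairs $(v_i-v_0,v_i+v_0)$ for $i\in[p]$, together with $(\sum_ia_iv_i,v_0)$. The matrix $(Uv)(Wv)^*$ has zero diagonal exactly when $f\bar g=0$ for every pair. A nonzero solution exists exactly when a partition does, and it can then be chosen real. ∎

## 4. Unified global methods

Throughout this section, $P$ has triangle number at most $t$. Let $S_j=\{i:P_{ij}=1\}$ be the support of column $j$. Let $\mathcal L$ be the family of all unions of supports, including $\emptyset$. We begin with two lemmas used by both methods.

**Lemma 2.** *A chain in $\mathcal L$ has at most $t$ strict inclusions. Moreover, $|\mathcal L|\le(l+1)^t$, and at most $2^t(l+1)^t$ chains start at $\emptyset$.*

**Proof.** Given $U_0\subsetneq\dots\subsetneq U_s$ in $\mathcal L$, choose $i_a\in U_a\setminus U_{a-1}$ and a column $j_a$ with $i_a\in S_{j_a}\subseteq U_a$. Then $P_{i_aj_a}=1$, and $P_{i_aj_b}=0$ for $b<a$. Hence $s\le t$.

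Any chain starting at $\emptyset$ can be refined so that each step adds one support. It is therefore specified by a sequence of at most $t$ columns and a subset of the steps. This proves both counts. ∎

We use the following result of Grigoriev and Pasechnik [17, Theorem 1.2], which extends work of Barvinok [16].

> Let $Q:\mathbb R^d\to\mathbb R^s$ have integer polynomial components of degree at most two. Let $f$ be an integer polynomial of degree $e$ in $s$ variables. One can compute finitely many real algebraic points of $\{f\circ Q=0\}$ that meet every connected component of this set. The computation takes $(ed)^{O(s)}$ arithmetic operations, on integers of bit size $(ed)^{O(s)}$ times that of the input.

Consider $d\ge2$ real unknowns $(\theta,v)$, where the *short* vector $\theta$ has a fixed number of entries. Call a rational polynomial *admissible* if it has degree at most two in $\theta$ and at most two in $v$. Let $\mathcal V$ be defined by admissible equations, all but at most $b\ge1$ of which are affine in $v$. Given admissible polynomials $g_i$ and an index set $T$, put

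$$\mathcal F=\mathcal V\cap\{g_i\ge0\text{ for all }i\},\qquad \mathcal V_T=\mathcal V\cap\{g_i=0\text{ for all }i\in T\}.$$

**Lemma 3.** *Suppose we are given a list of index sets of size at most $b$, with the following property. If $\mathcal F\neq\emptyset$, then for some listed $T$ the set $\mathcal F\cap\mathcal V_T$ is nonempty and open in $\mathcal V_T$. Then we can find a point of $\mathcal F$, or decide that there is none. The time is $d^{O(b)}$ times a polynomial in the size of the data and the list.*

**Proof.** The sum of squares of the affine equations is a combination of boundedly many monomials in $\theta$, with coefficients quadratic in $v$. The same is true of each remaining equation of $\mathcal V_T$. Thus $\mathcal V_T=\{f\circ Q=0\}$, with $s=O(b)$ and $e=O(1)$.

For each listed $T$, compute the sample points and test all the inequalities at them. A nonempty subset of $\mathcal V_T$ that is both open and closed contains a connected component, and hence a sample point. ∎

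Searching the components of active-constraint varieties is a standard device [18, Chapter 13]; see also [19]. The work lies in formulating the radius problems so that $b$ is bounded.

### 4.1. Exact method for the complex 2-norm radii

For $U\in\mathcal L$, let $R(U)=\{j:S_j\subseteq U\}$, and define

$$g_U=\rho^2\|y_U\|^2-\|x_{R(U)}\|^2 .$$

The next lemma is a finite-dimensional form of Hopenwasser's interpolation theorem [20]. We include a short proof.

**Lemma 4.** *Let $\rho\ge0$. A complex $\Delta$ with pattern $P$, $\Delta^\intercal y=x$ and $\|\Delta\|_2\le\rho$ exists if and only if $g_U\ge0$ for all $U\in\mathcal L$.*

**Proof.** Necessity follows from $x_{R(U)}=(\Delta_{U\,R(U)})^\intercal y_U$.

For sufficiency, note that every set $R$ of columns satisfies $\|x_R\|^2\le\rho^2\|y_U\|^2$, where $U=\bigcup_{j\in R}S_j$. By the max-flow min-cut theorem, there are $\pi_{ij}\ge0$ supported on $P$ with

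$$\textstyle\sum_i\pi_{ij}=|x_j|^2,\qquad \sum_j\pi_{ij}\le\rho^2|y_i|^2 .$$

Set $\Delta_{ij}=\pi_{ij}/(y_i\bar x_j)$ when $\pi_{ij}>0$, and $\Delta_{ij}=0$ otherwise. Then $\Delta^\intercal y=x$. By the Cauchy–Schwarz inequality, all vectors $u,v$ satisfy

$$|u^\intercal\Delta v|\le\sum_{\pi_{ij}>0}\pi_{ij}\frac{|u_i|}{|y_i|}\frac{|v_j|}{|x_j|}\le\rho\|u\|\|v\| . \qquad ∎$$

Hence $r^S\le\rho$ exactly when (2) has a solution with all $g_U\ge0$.

**Algorithm 1** (deciding $r^S\le\rho$ over $\mathbb C$).

1. Enumerate the chains $\emptyset=U_0\subsetneq\dots\subsetneq U_s$ in $\mathcal L$.
2. For each chain, sample every connected component of the set defined by (2) and $g_{U_0}=\dots=g_{U_s}=0$.
3. Accept if some sample point satisfies $g_U\ge0$ for all $U\in\mathcal L$.

**Theorem 3.** *For complex perturbations and each of the three properties, Algorithm 1 decides $r^S\le\rho$ in time $L^{O(t)}$. For fixed $t$, one can also decide whether $r^S<\infty$, and if so compute it within additive error $\varepsilon$, in time polynomial in $L$ and $\log(1/\varepsilon)$.*

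**Proof.** Let $\mathcal V$ be defined by (2). The short unknowns are $\operatorname{Re}z$, $\operatorname{Im}z$ and, when required, a slack variable $\alpha$ with $\operatorname{Re}z=\alpha^2$. The other unknowns are the real and imaginary parts of $w$ and $x$. We verify the hypothesis of Lemma 3 for the list of chains, with $b=t+1$.

Let $U\wedge U'$ be the union of the supports contained in $U\cap U'$. Then

$$R(U\wedge U')=R(U)\cap R(U'),\qquad R(U\cup U')\supseteq R(U)\cup R(U').$$

It follows that

$$g_{U\cup U'}+g_{U\wedge U'}\le g_U+g_{U'} .$$

Call $U$ *tight* at a point of $\mathcal F$ if $g_U=0$ there. The tight sets at such a point are thus closed under $\cup$ and $\wedge$. They include $\emptyset$, because $g_\emptyset\le0$ everywhere.

Suppose $\mathcal F\ne\emptyset$. Among all chains that are tight at some point of $\mathcal F$, choose a longest one, $T:\ \emptyset=U_0\subsetneq\dots\subsetneq U_s$. Put $C_a=U_a\setminus U_{a-1}$ and $R_a=R(U_a)\setminus R(U_{a-1})$. Everywhere on $\mathcal V_T$,

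$$x_{R(\emptyset)}=0,\qquad \|x_{R_a}\|^2=\rho^2\|y_{C_a}\|^2\quad(a\in[s]). \tag{6}$$

Take any point of $\mathcal F\cap\mathcal V_T$, and any $U$ tight at it. The chain cannot be extended, so $U\cup U_s=U_s$. For the same reason, the tight set $(U\wedge U_a)\cup U_{a-1}$ equals $U_a$ or $U_{a-1}$. In the first case $C_a\subseteq U$. In the second case $R(U)\cap R_a=\emptyset$.

On all of $\mathcal V_T$ we have

$$g_U=\sum_{a=1}^s\Big(\rho^2\|y_{U\cap C_a}\|^2-\|x_{R(U)\cap R_a}\|^2\Big).$$

By (6), each summand is nonnegative in either case. So every inequality that is tight at the chosen point holds throughout $\mathcal V_T$. The other inequalities hold near that point by continuity. Hence $\mathcal F\cap\mathcal V_T$ is open in $\mathcal V_T$, and Lemmas 2–4 give the first claim.

The argument is unchanged if $\rho$ is an additional short unknown. That version decides whether $r^S$ is finite, and if so returns an upper bound of polynomial bit size. Bisection gives the second claim. ∎

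### 4.2. Approximation scheme for the RSCR, RSSZR and RSSR

For real $\Delta$, equation (3) reads

$$X=\Delta^\intercal Y,\qquad X=[\operatorname{Re}x,\operatorname{Im}x],\quad Y=[\operatorname{Re}y,\operatorname{Im}y].$$

Two vectors must now be interpolated, so Lemma 4 does not apply. For the F-norm, Theorem 2(b) rules out an exact polynomial-time method unless $\mathrm P=\mathrm{NP}$. Approximation remains possible.

**Theorem 4.** *Fix $t$ and $\varepsilon>0$. For real perturbations, each of the three properties and either norm, a deterministic polynomial-time algorithm decides whether $r<\infty$. If so, it returns a destructive $\Delta$ with real algebraic entries and $\|\Delta\|\le(1+\varepsilon)r$.*

We divide the rows into boundedly many cells, in such a way that a support $S_j$ either misses a cell or carries almost all of $Y$ on it. On each block the perturbation can then be compressed to a matrix of order at most two. One division may not suit all columns, so we use several levels. This is related to the regularity lemma for stable graphs [23], but we do not need that result.

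We first prove a counting lemma. For $C\subseteq[k]$, let

$$\mathcal Z_C=\{C\setminus U:U\in\mathcal L\}\cup\{\emptyset\}.$$

This family is closed under intersection. Let $\operatorname{ht}Z$ be the largest number of strict inclusions in a chain of $\mathcal Z_C$ from $\emptyset$ to $Z$. Taking cumulative unions of the sets $U$ turns a decreasing chain of sets $C\setminus U$ into an increasing chain in $\mathcal L$. Hence $\operatorname{ht}Z\le t+1$.

For $\delta\in(0,1]$, define

$$\delta^{(t+1)}=\delta,\qquad \delta^{(a-1)}=(\delta^{(a)})^2/16,\qquad \kappa(\delta)=\lceil4(t+1)/\delta^{(1)}\rceil .$$

Let $\nu$ be a nonnegative measure on $C$ with $\nu(C)\le2$. Call $Z\in\mathcal Z_C$ *critical* if $\nu(Z)\ge\delta^{(\operatorname{ht}Z)}$, while $\nu(Z')\le\delta^{(\operatorname{ht}Z')}$ for every $Z'\subsetneq Z$ in $\mathcal Z_C$. Critical sets are nonempty.

**Lemma 5.** *There are at most $\kappa(\delta)$ critical sets.*

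**Proof.** Fix a height $a\ge1$, and put $\omega=\delta^{(a)}$. Two distinct critical sets of height $a$ intersect in a set of smaller height, whose measure is at most $\omega^2/16$. Suppose there were $s=\lceil3/\omega\rceil$ critical sets of height $a$. Since $3\le s\omega\le4$, their union would have measure at least

$$s\omega-s^2\omega^2/32\ge5/2,$$

which is impossible. So each height contributes fewer than $4/\omega$ critical sets. ∎

Fix a rational $\varepsilon\in(0,1]$. Starting from $s_0=0$, define

$$c_h=2^{2^{s_h}},\qquad \delta_h=\frac{\varepsilon^2}{4c_h},\qquad s_{h+1}=s_h+c_h\kappa(\delta_h).$$

Put $\gamma=2(c_0+\dots+c_t)$ and $N=\lceil t(t+1)\gamma/\varepsilon^2\rceil$. All these constants depend only on $t$ and $\varepsilon$.

**Cells and classes.** Consider row sets $\emptyset=J_0\subseteq J_1\subseteq\dots\subseteq J_N$ with $|J_h|\le s_h$. Let $U_h(j)$ be the largest member of $\mathcal L$ disjoint from $J_h\setminus S_j$. Then

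$$S_j\subseteq U_{h+1}(j)\subseteq U_h(j).$$

For fixed $h$, there are at most $2^{s_h}$ distinct sets $U_h(j)$. Their Venn diagram divides $[k]$ into at most $c_h$ parts, the *cells of level $h$*. We use the levels $0,\dots,N-1$, and treat cells of different levels as different objects.

Column $j$ is *settled at level $h$* if $U_{h+1}(j)=U_h(j)$. In that case,

$$(U_h(j)\setminus S_j)\cap J_{h+1}=\emptyset . \tag{7}$$

By Lemma 2, each column is unsettled at no more than $t$ levels. In particular, its first settled level $\lambda(j)$ is at most $t$.

Choose a main level $h^*$. Assign column $j$ to level $h^*$ if it is settled there, and to level $\lambda(j)$ otherwise. A *class* $R$ consists of the columns with the same assigned level $h$ and the same set $U_h(j)$. We denote that set by $U_R$.

A *shape* consists of the sets $J_h$, the level $h^*$, and numbers $d_C,d_R\in\{0,1,2\}$ for all cells and classes. There are polynomially many shapes.

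**The reduced system.** For a given shape, the unknowns are $z,w,x$ and real matrices

$$\hat Y_C\in\mathbb R^{|C|\times d_C},\quad F_C\in\mathbb R^{d_C\times2},\quad \hat X_R\in\mathbb R^{|R|\times d_R},\quad K_{CR}\in\mathbb R^{d_C\times d_R}.$$

The block $K_{CR}$ is defined when $C$ and $R$ have the same level, and is fixed to zero unless $C\subseteq U_R$. The blocks of level $h$ form a matrix $K_h$ with at most $2c_h$ rows. Let $\nu_C(Z)=\|(\hat Y_C)_Z\|_F^2$. The constraints are (2) and

$$Y_C=\hat Y_CF_C,\qquad X_R=\hat X_R\sum_CK_{CR}^\intercal F_C,\qquad \hat Y_C^\intercal\hat Y_C=I,\qquad \hat X_R^\intercal\hat X_R=I, \tag{8}$$

$$\sum_h\|K_h\|\le\rho, \tag{9}$$

$$\nu_C(Z)\le\delta_h^{(\operatorname{ht}Z)}\quad\text{for each cell $C$ of level $h$ and each $Z\in\mathcal Z_C$ with $Z\cap J_{h+1}=\emptyset$.} \tag{10}$$

Let $\hat Y_h$ and $\hat X_h$ be the block diagonal matrices formed from the $\hat Y_C$ and the $\hat X_R$ of level $h$. Both have orthonormal columns. Let $\Delta^{(h)}$ consist of the columns of $\Delta$ assigned to level $h$.

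**Lemma 6.** *From any solution of the reduced system, one can compute a destructive real $\Delta$ with $\|\Delta\|\le(1+\varepsilon)\rho$.*

**Proof.** Let $j$ belong to a class $R$ of level $h$, and let $C\subseteq U_R$ be a cell of that level. Obtain $\tilde Y$ from $\hat Y_C$ by setting the rows outside $S_j$ to zero, and put $G=\tilde Y^\intercal\tilde Y$. By (7) and (10), $\nu_C(C\setminus S_j)\le\delta_h$. Hence $G\succeq(1-\delta_h)I$.

Let $\hat x_j^\intercal$ be row $j$ of $\hat X_R$. Define

$$\Delta_{Cj}=\tilde YG^{-1}K_{CR}\hat x_j,$$

and set all remaining entries of $\Delta$ to zero. This matrix respects the pattern. Since $\tilde Y^\intercal\hat Y_C=G$, we have $\Delta_{Cj}^\intercal Y_C=\hat x_j^\intercal K_{CR}^\intercal F_C$. Summing over $C$ gives $\Delta^\intercal Y=X$, so $\Delta$ is destructive.

To bound its norm, observe that

$$(\tilde YG^{-1}-\hat Y_C)^\intercal(\tilde YG^{-1}-\hat Y_C)=G^{-1}-I\preceq2\delta_hI .$$

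Summing over the cells and columns of level $h$ gives

$$\|\Delta^{(h)}-\hat Y_hK_h\hat X_h^\intercal\|_F^2\le2\delta_h\|K_h\|_F^2\le4c_h\delta_h\|K_h\|_2^2=\varepsilon^2\|K_h\|_2^2 .$$

Thus $\|\Delta^{(h)}\|\le(1+\varepsilon)\|K_h\|$ in either norm. The triangle inequality completes the proof. ∎

**Lemma 7.** *If $r<\infty$, then for some shape the reduced system is solvable with $\rho=(1+\varepsilon)r$.*

**Proof.** Take an optimal $\Delta$, with $z,w,x$ as in (2) and (3). We construct the sets $J_h$ in order.

Given $J_h$, factor $Y_C=\hat Y_CF_C$ for each cell of level $h$, where the columns of $\hat Y_C$ are an orthonormal basis of the range of $Y_C$. Form $J_{h+1}$ by adding to $J_h$ one row from each critical set of each such cell, taken with respect to $\nu_C$ and $\delta_h$. Lemma 5 gives $|J_{h+1}|\le s_{h+1}$.

A set that exceeds its threshold contains a minimal such set. That minimal set is critical, and so meets $J_{h+1}$. This proves (10).

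Next we choose $h^*$. Give column $\Delta_{\cdot j}$ the weight $\mu_j=\|\hat Y_{\lambda(j)}^\intercal\Delta_{\cdot j}\|^2$. Then

$$\sum_j\mu_j\le\sum_{h=0}^t\|\hat Y_h^\intercal\Delta\|_F^2\le\gamma r^2 .$$

Each column is unsettled at no more than $t$ of the $N$ levels. So there is a level $h^*$ at which the unsettled columns have total weight at most $t\gamma r^2/N$.

For each resulting class $R$, let the columns of $\hat X_R$ be an orthonormal basis of the range of $X_R$. Put

$$K_h=\hat Y_h^\intercal\Delta^{(h)}\hat X_h .$$

The blocks with $C\not\subseteq U_R$ vanish, because $\Delta_{CR}=0$ there. Also,

$$X_R=\hat X_R\hat X_R^\intercal\sum_C\Delta_{CR}^\intercal\hat Y_CF_C,$$

so (8) holds.

Clearly $\|K_{h^*}\|\le r$. Every other level in use satisfies $h\le t$, and is assigned only columns that are unsettled at $h^*$. For such a level, $\|K_h\|_F^2$ is at most the total weight of its columns. By the Cauchy–Schwarz inequality,

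$$\sum_{h\ne h^*}\|K_h\|\le\big((t+1)\,t\gamma r^2/N\big)^{1/2}\le\varepsilon r .$$

This proves (9). ∎

**Lemma 8.** *For fixed $t$ and $\varepsilon$, the reduced system can be solved in polynomial time, with or without (9).*

**Proof.** Take as short unknowns the real and imaginary parts of $z$, the entries of all $F_C$ and $K_h$, and boundedly many slack variables. The slack variables turn (9) and $z\in\Omega$ into admissible equations. For example, $\|K_h\|_2\le\rho_h$ becomes $\rho_h=\alpha_h^2$ and $\rho_h^2I-K_h^\intercal K_h=\Lambda_h^\intercal\Lambda_h$.

The only equations that are not affine in the other unknowns are $\|w\|^2=1$ and the orthonormality conditions. Their number is bounded. Let $\mathcal V$ be the solution set of all the equations, and let (10) supply the inequalities $g_i\ge0$.

At a feasible point, every set $Z$ for which (10) is tight is critical. Indeed, its subsets in $\mathcal Z_C$ also miss $J_{h+1}$, and so obey (10). By Lemma 5, at most $\sum_{h<N}c_h\kappa(\delta_h)$ inequalities are tight. List all index sets of at most this constant size.

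If the system is feasible, choose a feasible point whose set $T$ of tight inequalities is as large as possible. At every point of $\mathcal F\cap\mathcal V_T$, all other inequalities are then strict. Hence this set is open in $\mathcal V_T$, and Lemma 3 applies. ∎

**Algorithm 2** (real radii, either norm).

1. Solve the reduced system without (9) for every shape. If none is solvable, return $r=\infty$.
2. Otherwise, take one solution and set $\rho=\lceil\sum_h\|K_h\|\rceil$.
3. While some shape is solvable with $\rho/(1+\varepsilon)$ in (9), replace $\rho$ by that value.
4. Apply Lemma 6 to the last solution found.

**Proof of Theorem 4.** Step 1 is correct by Lemmas 6 and 7. At termination, Lemma 7 gives $\rho\le(1+\varepsilon)^2r$. So the output has norm at most $(1+\varepsilon)^3r$, and rescaling $\varepsilon$ gives the stated guarantee.

It remains to bound the number of iterations. The initial $\rho$ has polynomial bit size, and $\rho\ge r/(1+\varepsilon)$ throughout. Moreover,

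$$r\,\|E\|_2\|H\|_2\ge\sigma:=\min_{z\in\Omega}\sigma_{\min}([A-zI,B])>0 .$$

The number $\sigma^2$ is the least $\zeta$ such that $\det([A-zI,B][A-zI,B]^*-\zeta I)=0$ for some $z\in\Omega$. By quantifier elimination in three real variables [18], it is a root of a nonzero integer polynomial of polynomial degree and bit size. Hence $r\ge2^{-L^{O(1)}}$, and step 3 runs polynomially many times. ∎

### 4.3. Comparison of the two norms and the dichotomy

**Theorem 5.** *Let $P$ have triangle number exactly $t$, and fix one of the three properties. Consider the supremum of $r^F/r^S$ over all systems (1) with pattern $P$ and finite radius. For complex perturbations it equals $\sqrt t$. For real perturbations it lies between $\sqrt t$ and a constant depending only on $t$.*

**Proof.** *Lower bound.* Assume that the leading $t\times t$ submatrix of $P$ is lower triangular with unit diagonal. For $0<\tau<1$, consider the scalar

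$$-1+\sum_{i,j\le t}\tau^i\Delta_{ij}\tau^{-j}.$$

Use it as $A(\Delta)$ with $B=0$, or, for controllability, as $B(\Delta)$ with $A=0$. The perturbation with leading block $I_t/t$ and zeros elsewhere shows that $r^S\le1/t$. The Cauchy–Schwarz inequality gives $r^F\ge(t+t^2\tau^2)^{-1/2}$. Now let $\tau\to0$.

*Complex upper bound.* Take $x,y$ from a perturbation that is optimal in the 2-norm, and put $\omega_j=\|y_{S_j}\|^2$. Scan the columns with $x_j\ne0$ in order of increasing $\omega_j$. Keep a column if its support is not contained in the union of the earlier supports. By Lemma 2, the set $I$ of kept columns has at most $t$ elements. By Lemma 4, for every $\omega>0$,

$$\sum_{j:\ \omega_j\le\omega}|x_j|^2\le(r^S)^2\sum_{j\in I:\ \omega_j\le\omega}\omega_j .$$

Integrating against $\omega^{-2}\,d\omega$ gives

$$\sum_{j:\ x_j\neq0}|x_j|^2/\omega_j\le t\,(r^S)^2 .$$

The left side is the least value of $\|\Delta\|_F^2$ subject to the pattern and (3).

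*Real upper bound.* Apply Lemma 7 in the 2-norm with $\varepsilon=1$. The resulting solution satisfies $\sum_h\|K_h\|_F\le2\sqrt{2c_{N-1}}\,r^S$. Lemma 6 in the F-norm then gives $r^F\le4\sqrt{2c_{N-1}}\,r^S$. ∎

Theorems 1–5 together give the main result.

**Theorem 6.** *Assume $\mathrm P\ne\mathrm{NP}$. Let $\mathcal P$ be a hereditary class of patterns. Fix one of the three properties and, in (iii) and (iv), one of the two norms. The following are equivalent for perturbations (1) with patterns in $\mathcal P$:*

*(i) the triangle number is bounded on $\mathcal P$;*

*(ii) the complex 2-norm radius can be compared with a given rational number in polynomial time;*

*(iii) the real radius has a polynomial-time approximation scheme;*

*(iv) the real radius can be approximated within $2^{n^c}$ in polynomial time, for some constant $c$;*

*(v) the ratio $r^F/r^S$ is bounded over all instances with finite radius, over either field.*

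*The equivalence of (i) and (v) needs no complexity assumption.*

**Remark 1** (Comparison with existing methods). The iterations in [1, 8, 9, 10] depend on a starting point, whereas Algorithms 1 and 2 are global. The method of [1] enforces the rank condition up to a tolerance. Algorithm 2 enforces it exactly, and only the optimality of the norm is approximate.

**Remark 2** (Limitations). The exponent in the running time of Algorithm 2 grows extremely fast with $t$ and $1/\varepsilon$. The algorithm establishes the classification and is not proposed as a numerical method. Three questions are not settled here:

- exact computation of the real 2-norm radii for bounded $t$;
- approximation of the complex radii for unbounded $t$;
- the classification of structures that tie entries together, such as symmetry.

## 5. Example

**Example 2** (Protected self-loops). Consider the stability of $A+\Delta$, where $n\ge2$ and $\Delta$ is complex with zero diagonal. The family $\mathcal L$ consists of $\emptyset$, $[n]$ and the sets $[n]\setminus\{j\}$. By Lemma 4, $r^S\le\rho$ exactly when there are $z$ with $\operatorname{Re}z\ge0$ and a unit vector $w$ such that $x=(zI-A^\intercal)w$ satisfies

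$$\|x\|\le\rho,\qquad |x_j|^2\le\rho^2(1-|w_j|^2)\quad(j\in[n]).$$

Algorithm 1 imposes at most two of these $n+1$ inequalities as equations at a time.

For $A=-I$ we have $x=(z+1)w$. The first inequality gives $\rho\ge1$, and $z=0$ with $w_j=n^{-1/2}$ attains this bound. So $r^S=1$. In the F-norm, convexity gives

$$(r^F)^2=\min_{\|w\|=1}\sum_j\frac{|w_j|^2}{1-|w_j|^2}=\frac n{n-1}.$$

Both radii are attained by the real matrix whose off-diagonal entries all equal $1/(n-1)$. For $n=2$, their ratio is the extreme value $\sqrt t=\sqrt2$ of Theorem 5.

## 6. Conclusions

For hereditary classes of zero patterns, and assuming $\mathrm P\neq\mathrm{NP}$, one combinatorial condition governs the controllability, stabilizability and stability radii alike. With bounded triangle number, the real radii have approximation schemes in both norms, and the complex 2-norm radii can be decided exactly in polynomial time. With unbounded triangle number, the complex decision problem is NP-hard, and the real radii cannot be approximated in polynomial time even within exponential factors. Besides the questions in Remark 2, it would be useful to develop numerical methods that exploit the small number of active constraints.
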